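\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Optimal rates for additive extremal quantile regression with a covariate-dependent tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive models remove the curse of dimensionality for central quantiles. We determine what they achieve in a heavy tail whose extreme value index varies with the covariates. We consider a fixed number $d\geq2$ of covariates with a density bounded away from zero and infinity. Up to a relative error $O((1-\tau)^\beta)$, the conditional $\tau$-quantile is assumed to be a sum of $d$ positive power laws, whose scales and exponents are $s$-H\"older functions ($s\geq1$) of one covariate each. If the index depends on two or more covariates, no Weissman-type extrapolation is consistent uniformly over the covariates and a range of extreme levels. Nevertheless, for known model constants, one estimator attains the univariate rate $n^{-r}$, $1/r=2+1/s+1/\beta$, uniformly over the covariates and over extreme levels up to $1-n^{-\kappa}$, for any fixed $\kappa$. The index itself does not escape the dimension: its minimax rate is $n^{-\beta/\{(2\beta+1)(2d-1)\}}$, whatever $s\geq 1$ is. When the exponents are nowhere flat, the same estimator recovers the index at the rate $n^{-r}$. All three rates hold up to logarithmic factors, and we prove matching lower bounds.
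\end{abstract}

\section{Introduction}

Flood defenses, air quality standards and capital requirements are set by conditional quantiles so high that few observations, or none, lie above them. Such quantiles are usually estimated in two steps. A quantile of intermediate order, with $n(1-\tau)\to\infty$, is fitted first. It is then carried to the extreme order, with $n(1-\tau)$ bounded, by the power law of Weissman (1978), whose exponent is an estimate of the extreme value index (EVI). With several covariates, the sparsity of the tail adds to the sparsity of the design, and some structure is needed.

Linear structure was studied by Chernozhukov (2005), Wang et al.\ (2012) and, in high dimensions, Tang et al.\ (2024). It leaves no room for a varying EVI (Wang and Li 2013). Kernel methods allow the EVI to vary, but their rates deteriorate with the dimension (Daouia et al.\ 2013). Chavez-Demoulin and Davison (2005) and Wang and Tsai (2009) place the structure on the parameters of the tail instead of the quantiles. Engelke et al.\ (2026) give a recent survey. For means and central quantiles, additive models attain the univariate rate (Stone 1985; Horowitz and Lee 2005).

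Our starting point is Yoshida (2019), who analyzed penalized splines followed by Weissman extrapolation for one covariate and a constant EVI. Two of the questions left open there are what happens when the EVI varies, and how to treat additive models. Yoshida (2021) took up the second, using a two-stage estimator at intermediate levels followed by extrapolation. We know of no result that gives the attainable rates when the quantiles are additive and the EVI depends on several covariates.

In this paper we treat the two questions together. We first show that additivity forces a continuous positive EVI to be a \emph{maximum} of univariate functions. We then work in the model where the quantile is a sum of $d$ positive power laws, one for each covariate, up to a second-order error with exponent $\beta$. The number $d\geq2$ is fixed, the scales and exponents have smoothness $s\geq1$, and the design density is bounded above and below (Conditions A). Put
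\begin{equation}\label{rates}
r=\frac{1}{2+1/\beta+1/s},\qquad r_0=\frac{1}{2+1/\beta}.
\end{equation}
In this model we prove the following, with rates understood up to powers of $\log n$.
\begin{enumerate}
\item If the EVI depends on at least two covariates, no single power law approximates the quantiles uniformly over $x$ and $n^{-\kappa}\leq 1-\tau\leq n^{-1}$, $\kappa>1$.
\item The minimax rate for the relative error of these quantiles is nevertheless $n^{-r}$, with an exponent free of $d$.
\item The minimax rate for the EVI is $n^{-r_0/(2d-1)}$. It improves to $n^{-r}$ when the exponents are nowhere flat (Condition B).
\end{enumerate}
One estimator attains all these rates. It uses the constants in Conditions A, but not the design density or Condition B. In the usual theory, the error of an extreme quantile is that of the EVI multiplied by a logarithm. Here, in the worst case, the extreme quantile is polynomially easier to estimate than the EVI.

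Several tools are borrowed. The exponent $r_0$, and the splicing of two tails in the lower bounds, go back to Hall and Welsh (1984). The exponent $2d-1$, and the use of polynomials that vanish at atoms, are familiar from finite mixtures (Heinrich and Kahn 2018; Wu and Yang 2020) and super-resolution (Batenkov et al.\ 2021). The extrapolation inequality is of the type found in Tur\'an (1984). Our weights combine marginal integration (Linton and Nielsen 1995) with balancing (Hirshberg and Wager 2021). Applying the mixture argument at each $x$ would give only $n^{-r/(2d-1)}$ for the EVI. The main work is to show that nonparametric smoothing costs nothing in this exponent.

Section 2 describes the model and the failure of power-law extrapolation. Section 3 gives the estimator, its rates and the lower bounds. Section 4 concludes. All proofs are in the Appendix.

\section{Conditional extremal quantiles}

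\subsection{Extreme value theory under additivity}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, where $d\geq2$. Write $q_Y(\tau|x)$ for the conditional $\tau$-quantile and put
\[
U(t|x)=q_Y(1-1/t\,|\,x),\qquad t>1 .
\]
The conditional distribution is heavy tailed with EVI $\gamma(x)>0$ if $U(\cdot|x)$ is regularly varying with index $\gamma(x)$ (de Haan and Ferreira 2006). A function of $x$ is \emph{additive} if it is a sum of functions of one coordinate each.

\begin{theorem}\label{thmax}
Suppose that $U(t|\cdot)$ is additive for all large $t$, and that $U(\cdot|x)$ is regularly varying with a continuous index $\gamma(x)>0$. Then there are continuous functions $\gamma_1,\ldots,\gamma_d$ such that
\[
\gamma(x)=\max_{1\leq j\leq d}\gamma_j(x_j).
\]
\end{theorem}

\subsection{Additive model}

For a parameter $\theta=(c_j,\gamma_j)_{j\leq d}$ consisting of functions on $[0,1]$, define
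\[
U_\theta(t|x)=\sum_{j=1}^d c_j(x_j)\,t^{\gamma_j(x_j)},\qquad
\dot U_\theta(t|x)=t\,\frac{\partial}{\partial t}U_\theta(t|x).
\]
Fix $s\geq1$, $\beta>0$ and $L\geq3$. Let $C^s(L)$ consist of the functions whose derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $L$, the last being H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$. All such functions are $L$-Lipschitz. Let $\Theta$ be the set of $\theta$ for which every $c_j$ and $\gamma_j$ lies in $C^s(L)$ and takes values in $[1/L,L]$.

\medskip
\noindent{\bf Conditions A}
\begin{enumerate}
\item[A1.] $X$ has a density $f_X$ on $[0,1]^d$ with $1/L\leq f_X\leq L$.
\item[A2.] There is $\theta\in\Theta$ such that $|U(t|x)/U_\theta(t|x)-1|\leq Lt^{-\beta}$ for all $t\geq L$ and all $x$.
\end{enumerate}

Denote by $\mathcal P$ the class of distributions that satisfy Conditions A. Condition A2 holds, for a suitable $L$, when the quantile is a sum of univariate terms $c_j(x_j)t^{\gamma_j(x_j)}\{1+O(t^{-\beta})\}$. Thus it asks of each component the usual second-order behavior. A bounded location term is absorbed in the remainder if $\beta\leq\min_x\gamma(x)$. The remainder need not be additive or smooth in $x$. The parameter $\theta$ need not be unique, but the EVI $\gamma(x)=\max_j\gamma_j(x_j)$ is.

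One of our upper bounds uses the following additional condition on $\theta$, with a fixed $m\geq1$.

\medskip
\noindent{\bf Condition B.} For every $j$ and every interval $I\subset[0,1]$, $\max_I\gamma_j-\min_I\gamma_j\geq|I|^m/L$.
\medskip

Any nonconstant polynomial satisfies Condition B for suitable $m$ and $L$.

Although each component is close to a power law, their sum need not be. We say that $\gamma$ depends on a coordinate if changing that coordinate alone can change $\gamma$.

\begin{theorem}\label{thfail}
Suppose that Conditions A hold and that $\gamma$ depends on at least two coordinates. Let $\kappa>1$. There is $c>0$ such that, for all large $n$, the set of $x$ with
\[
\inf_{A>0,\ g\in\mathbb R}\ \sup_{n\leq t\leq n^\kappa}\left|\log\frac{At^g}{U(t|x)}\right|\geq c
\]
has Lebesgue measure at least $c/\log n$.
\end{theorem}

\noindent{\bf Remark 1.} At each $x$, a Weissman-type estimator has the form $At^g$. Theorem \ref{thfail} therefore applies whatever intermediate quantile and EVI estimate are inserted, even the true ones. The largest error over $n\leq t\leq n^\kappa$ does not vanish uniformly in $x$, and its integrated square is at least of order $1/\log n$. The cause is the set where the two largest exponents differ by about $1/\log n$. Condition B does not remove this set.

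\section{Minimum distance estimator for extremal quantiles}

We estimate the whole sum of powers and never extrapolate with a single exponent. For $h>0$ put
\[
\delta(h)=(nh)^{-r_0},\qquad t(h)=\text{the largest power of $2$ not exceeding }(nh)^{1/(2\beta+1)} .
\]
At the level $t=t(h)$, both the bias $t^{-\beta}$ and the noise $\{t/(nh)\}^{1/2}$ have order $\delta(h)$. Let $r_*=1/(3+1/\beta)=r_0/(1+r_0)$, and set
\[
\delta_0=n^{-r_0},\qquad h_*=\delta_*=n^{-r_*},\qquad t_*=t(h_*).
\]
Then $\delta(h_*)=\delta_*$, $\delta_*^2\leq\delta_0$, and $n/t_*$ has order $n^{3r_*}$. For a box $R$, that is, a product of intervals, $\av_R$ denotes the Lebesgue average over $R$.

\subsection{Estimation of intermediate order quantiles}

Let $\epsilon_0=n^{-3r_*/(d+2)}$ and $\epsilon_l=\max(\epsilon_{l-1}^2,\delta_*)$. Let $K$ be the least integer with $\epsilon_{K-1}=\delta_*$; it depends only on $d$. Split the sample into blocks $0,\ldots,K$ of size $n_1=\lfloor n/(K+1)\rfloor$. The set $\Theta$ is compact in the uniform norm, so the minimizers below exist, and we take measurable choices.

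\medskip
\noindent{\bf Step 0.} Divide $[0,1]^d$ into equal cubes of side $1/\lceil1/\epsilon_0\rceil$. Let $\check U(t|x)$ be the empirical $(1-1/t)$-quantile of the responses of block 0 in the cube containing $x$, or $1$ if there are none. Let $\hat\theta_0$ minimize, over $\theta'\in\Theta$,
\[
\sup_x\max_{0\leq k\leq2d-1}\left|\frac{\check U(2^kt_*|x)}{U_{\theta'}(2^kt_*|x)}-1\right| .
\]

\noindent{\bf Step $l=1,\ldots,K$.} Write $\tilde\theta=\hat\theta_{l-1}$. For $i$ in block $l$, form the Newton pseudo-responses
\[
Z_i(t)=U_{\tilde\theta}(t|X_i)+\dot U_{\tilde\theta}(t|X_i)\big[\,t\,I\{Y_i>U_{\tilde\theta}(t|X_i)\}-1\big].
\]
Consider the boxes $R\subset[0,1]^d$ with vertices in $n^{-1}\mathbb Z^d$ and sides in $[1/n,1/\log n]$. Let $h_R$ be the shortest side, and fix a cube $B_R$ of side $1/\log n$ with $R\subset B_R\subset[0,1]^d$. For weights $a=(a_i)$ on block $l$ that vanish unless $X_i\in B_R$, define
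\[
{\rm Imb}(a)=\max_j\sup_{0\leq u\leq1}\Big|\sum_ia_iI(X_{ij}\leq u)-\av_RI(x_j\leq u)\Big| .
\]
Let $a^R$ minimize
\begin{equation}\label{weights}
\sum_i|a_i|+nh_R\max_i|a_i|+(nh_R)^{1/2}\,{\rm Imb}(a).
\end{equation}
Only one-dimensional marginals are balanced, which is enough for additive functions. Finally, let $\hat\theta_l$ minimize, over $\theta'\in\Theta$,
\begin{equation}\label{crit}
\max_{R,\,t}\ \frac{\big|\av_RU_{\theta'}(t|\cdot)-\sum_ia_i^RZ_i(t)\big|}{\big[\epsilon_{l-1}^2+t^{-\beta}+\{t/(nh_R)\}^{1/2}\big]\av_RU_{\tilde\theta}(t|\cdot)},
\end{equation}
where $t$ runs through the powers of $2$ in $[t_*,nh_R]$.

\subsection{Estimation of extreme order quantiles}

With $\hat\theta=\hat\theta_K=(\hat c_j,\hat\gamma_j)_{j\leq d}$, our estimators are
\[
\hat q_Y(\tau|x)=\sum_{j=1}^d\hat c_j(x_j)(1-\tau)^{-\hat\gamma_j(x_j)},\qquad
\hat\gamma(x)=\max_j\hat\gamma_j(x_j).
\]

\begin{theorem}\label{thq}
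Let $\kappa\geq1$. There is $C=C(d,s,\beta,L,\kappa)$ such that, for all large $n$ and every distribution in $\mathcal P$, with probability at least $1-1/n$,
\[
\sup_{x\in[0,1]^d}\ \sup_{n^{-\kappa}\leq1-\tau\leq n^{-r/\beta}}\left|\frac{\hat q_Y(\tau|x)}{q_Y(\tau|x)}-1\right|\leq C(\log n)^Cn^{-r}.
\]
\end{theorem}

\noindent{\bf Remark 2.} The rate in Yoshida (2019) for one covariate, smoothness $s$ and a constant EVI is $\{n(1-\tau_I)\}^{-s/(2s+1)}$, where $\tau_I$ is the intermediate level. Balancing it with the bias $(1-\tau_I)^\beta$ gives $n^{-r}$. Hence $d$ covariates and a varying EVI together cost only logarithmic factors.

\subsection{Estimation of the extreme value index}

\begin{theorem}\label{thg}
For all large $n$ and every distribution in $\mathcal P$, the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] $\sup_x|\hat\gamma(x)-\gamma(x)|\leq C(\log n)^C\,n^{-r_0/(2d-1)}$, where $C=C(d,s,\beta,L)$.
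\item[(ii)] If Condition B also holds, then $\sup_x|\hat\gamma(x)-\gamma(x)|\leq C(\log n)^C\,n^{-r}$, where $C=C(d,s,\beta,L,m)$.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

Let $\mathcal P_{\rm add}\subset\mathcal P$ consist of the distributions whose conditional quantiles are exactly additive at every level. Let $\mathcal P_B\subset\mathcal P_{\rm add}$ consist of those that also satisfy Condition B.

\begin{theorem}\label{thlow}
Fix $x^0\in[0,1]^d$ and $\kappa\geq1$, and let $n^{-\kappa}\leq1-\tau_n\leq n^{-1}$. There is $c>0$ such that, for all large $n$ and all estimators $\tilde q$ and $\tilde\gamma$, each of the following is at least $1/4$:
\begin{align*}
{\rm(i)}\quad&\sup_{\mathcal P_B}P\big\{|\tilde q/q_Y(\tau_n|x^0)-1|\geq cn^{-r}\big\},\\
{\rm(ii)}\quad&\sup_{\mathcal P_{\rm add}}P\big\{|\tilde\gamma-\gamma(x^0)|\geq cn^{-r_0/(2d-1)}\big\},\\
{\rm(iii)}\quad&\sup_{\mathcal P_B}P\big\{|\tilde\gamma-\gamma(x^0)|\geq cn^{-r}(\log n)^{-r/s}\big\}.
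\end{align*}
\end{theorem}

The three exponents in Theorems \ref{thq} and \ref{thg} are therefore optimal. For $d=5$, $s=2$ and $\beta=1$, the exponent is $2/7$ for extreme quantiles and $1/27$ for the EVI.

\medskip
\noindent{\bf Remark 3.} The distributions used for (ii) have constant and nearly equal exponents, so the covariates carry no information that could separate the components. Theorem \ref{thg}(ii) shows that variation of the exponents supplies this information. Part (ii) of Theorem \ref{thlow} does not conflict with the faster rates available when all components are \emph{known} to share one index. It gives the price of not knowing this.

\section{Conclusion}

Under Conditions A, additivity removes the dimension from the rate exponent for extreme quantiles, even when the EVI varies. To attain this rate one must extrapolate the sum of powers. A single power law fails as soon as the EVI depends on two covariates. The EVI itself has minimax exponent $r_0/(2d-1)$, and exponent $r$ under Condition B.

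Several questions remain. We have not optimized the logarithmic factors, whose powers depend on $d$. The estimator uses $s$, $\beta$ and $L$, and it involves a nonconvex minimization for which we give no algorithm. Adaptation to these constants, limit distributions, and the case $s<1$ are not treated.

\subsection*{Appendix}

\subsubsection*{Appendix A: Technical lemmas}

Throughout, $n$ is large. Except in the proof of Theorem \ref{thfail}, the constants $c,C>0$ depend only on $d,s,\beta,L$ and, where they occur, $\kappa$ and $m$. We write $A\lesssim B$ if $A\leq C(\log n)^CB$, and $\tilde O(B)$ for a quantity whose absolute value is $\lesssim B$. An event holds \emph{with high probability} if it fails with probability at most $n^{-2}$.

Two elementary facts about $\theta\in\Theta$ are used repeatedly.
\begin{enumerate}
\item[F1.] For $t\geq1$, $t^{\gamma(x)}/L\leq U_\theta(t|x)\leq dLt^{\gamma(x)}$. As a function of $\log t$, $\log U_\theta$ has first derivative in $[1/L,L]$ and second derivative in $[0,L^2]$.
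\item[F2.] Let $1\leq t\leq n^\kappa$. On an interval of length $O(1/\log n)$, the term $c_jt^{\gamma_j}$ varies by a bounded factor. Its Lipschitz constant there is at most $C\log n$ times its value, and its H\"older norm of order $s$ is $\lesssim$ its value.
\end{enumerate}

\begin{lemma}\label{ltail}
Under A2, $P\{Y>U_\theta(t|x)\mid X=x\}=t^{-1}\{1+O(t^{-\beta})\}$ as $t\to\infty$, uniformly in $x$.
\end{lemma}

\begin{proof}
Put $t_\pm=t(1\pm Ct^{-\beta})$. If $C$ is large, A2 and F1 give $U(t_-|x)<U_\theta(t|x)<U(t_+|x)$. Hence the probability lies between $1/t_+$ and $1/t_-$.
\end{proof}

\begin{lemma}\label{lext}
Let $\theta,\theta'\in\Theta$, $t_*\leq t\leq t'\leq n^\kappa$ and $\epsilon\leq1/2$. Suppose that
\[
|U_{\theta'}(2^kt|x)-U_\theta(2^kt|x)|\leq\epsilon\,U_\theta(t|x),\qquad 0\leq k\leq2d-1 .
\]
Then $|U_{\theta'}(t'|x)-U_\theta(t'|x)|+|\dot U_{\theta'}(t'|x)-\dot U_\theta(t'|x)|\lesssim\epsilon\,U_\theta(t'|x)$.
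\end{lemma}

\begin{proof}
Let $\nu$ be the signed measure with mass $c'_jt^{\gamma'_j}$ at $2^{\gamma'_j}$ and mass $-c_jt^{\gamma_j}$ at $2^{\gamma_j}$, all evaluated at $x$. Its moments of orders $0,\ldots,2d-1$ are at most $\epsilon U_\theta(t|x)$ in absolute value. Write $t'=2^ut$. The two differences to be bounded are $\int g\,d\nu$ with $g(z)=z^u$ and $g(z)=z^u\log_2z$.

We may replace $g$ by its Hermite interpolant of degree at most $2d-1$ at the $2d$ nodes. The nodes lie in $[1,2^L]$. By Newton's formula, the coefficients of the interpolant are at most a constant times the largest derivative of $g$ of order below $2d$ between the nodes. They are therefore at most $C(1+u)^{2d}2^{u\bar\gamma}$, where $\bar\gamma=\max\{\gamma(x),\gamma'(x)\}$.

The case $k=0$ and F1 give $|\gamma(x)-\gamma'(x)|\leq C/\log t\leq C/\log n$. As $u\leq C\log n$, F1 now yields $2^{u\bar\gamma}U_\theta(t|x)\leq CU_\theta(t'|x)$.
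\end{proof}

\begin{lemma}\label{lw}
With high probability, the minimum of (\ref{weights}) is $\lesssim1$ for all $R$ in every block.
\end{lemma}

\begin{proof}
Let $g_0$ be the uniform density on $B_R$. Let $g_j$ be the uniform density on the box obtained from $B_R$ by replacing its $j$th side by that of $R$. The function $W=\sum_{j=1}^dg_j-(d-1)g_0$ has the same one-dimensional marginals as the uniform density on $R$. Moreover $\int|W|\leq2d$ and $\sup|W|\lesssim1/h_R$.

Take $a_i=W(X_i)/\{n_1f_X(X_i)\}$. Then $\max_i|a_i|\lesssim1/(nh_R)$, and Bernstein's inequality gives $\sum_i|a_i|\lesssim1$. The sums in ${\rm Imb}(a)$ have exactly the required expectations, and their variances are $\lesssim1/(nh_R)$. Bernstein's inequality bounds their deviations by $\tilde O((nh_R)^{-1/2})$, simultaneously for the polynomially many $R$, $j$ and $u\in n^{-1}\mathbb Z$. Between consecutive grid values of $u$ there are at most $\log^2n$ observations, outside an event of probability smaller than any power of $n$. So the remaining $u$ add only $\tilde O(1/(nh_R))$.
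\end{proof}

\begin{lemma}\label{lmain}
Put $D(t|x)=U_{\hat\theta}(t|x)-U_\theta(t|x)$. With probability at least $1-1/n$ the following hold. For all $x$ and $t_*\leq t\leq n^\kappa$,
\begin{equation}\label{point}
|D(t|x)|\lesssim\delta_*U_\theta(t|x).
\end{equation}
For all $h\in[h_*,1/\log n]$, all boxes $R\subset[0,1]^d$ with sides in $[h/2,1/\log n]$, all $x\in R$ and $0\leq k\leq2d-1$,
\begin{equation}\label{box}
|\av_RD(2^kt(h)|\cdot)|\lesssim\delta(h)\,U_\theta(t(h)|x).
\end{equation}
\end{lemma}

\begin{proof}
We show by induction on $l$ that, outside an event of probability $O(n^{-2})$,
\begin{equation}\label{ind}
|U_{\hat\theta_l}-U_\theta|+|\dot U_{\hat\theta_l}-\dot U_\theta|\lesssim\epsilon_lU_\theta\quad\text{on }[t_*,n^\kappa]\times[0,1]^d .
\end{equation}

\emph{Step 0.} With high probability every cube contains at least $cn\epsilon_0^d$ observations. Let $t=2^kt_*$ and $\eta=\epsilon_0\log^2n$, and note that $t^{-\beta}\leq C\epsilon_0$. By F1, F2 and Lemma \ref{ltail}, a response in the cube of $x$ exceeds $(1+\eta)U_\theta(t|x)$ with probability at most $(1-c\eta)/t$. It exceeds $(1-\eta)U_\theta(t|x)$ with probability at least $(1+c\eta)/t$. Since $n\epsilon_0^d\eta^2/t\geq c\log^4n$, Chernoff's bound at the centers of the cubes and F2 give $|\check U/U_\theta-1|\lesssim\epsilon_0$ uniformly. The minimizer $\hat\theta_0$ does at least as well as $\theta$, and Lemma \ref{lext} gives (\ref{ind}) for $l=0$.

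\emph{Step $l$.} Condition on the earlier blocks and on the covariates of block $l$. Assume (\ref{ind}) for $\tilde\theta$ and write $\epsilon=\epsilon_{l-1}$. For $t_*\leq t\leq n$, define $v$ by $U_{\tilde\theta}(t|x)=U_\theta(te^v|x)$. By F1, $|v|\lesssim\epsilon$ and
\[
U_{\tilde\theta}=U_\theta+v\dot U_\theta+\tilde O(\epsilon^2)U_\theta
\]
at $(t,x)$. By Lemma \ref{ltail},
\[
t\,P(Y>U_{\tilde\theta}\mid X=x)-1=-v+\tilde O(\epsilon^2+t^{-\beta}).
\]
Since $|\dot U_{\tilde\theta}-\dot U_\theta|\lesssim\epsilon U_\theta$, the linear terms cancel:
\[
E\{Z_i(t)\mid X_i\}=U_\theta(t|X_i)\{1+\tilde O(\epsilon^2+t^{-\beta})\}.
\]
Also $|Z_i(t)|\leq CtU_\theta(t|X_i)$, and the conditional variance is at most $CtU_\theta(t|X_i)^2$.

Fix $R$ and $x\in R$. By F2, $U_\theta(t|\cdot)$ is comparable to $U_\theta(t|x)$ on $B_R$. By Lemma \ref{lw}, $\sum|a_i^R|\lesssim1$, and both $\max|a_i^R|$ and $\sum(a_i^R)^2$ are $\lesssim1/(nh_R)$. As $t\leq nh_R$, Bernstein's inequality gives, with high probability and for all pairs $(R,t)$,
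\[
\Big|\sum_ia_i^R\{Z_i(t)-U_\theta(t|X_i)\}\Big|\lesssim\big[\epsilon^2+t^{-\beta}+\{t/(nh_R)\}^{1/2}\big]U_\theta(t|x).
\]
On $B_R$, an additive Lipschitz function $g=\sum g_j$ equals its value at the upper corner minus $\sum_j\int g_j'(u)I(x_j\leq u)\,du$, each integral running over a side of $B_R$. Hence, by F2,
\[
\Big|\sum_ia_i^RU_\theta(t|X_i)-\av_RU_\theta(t|\cdot)\Big|\lesssim{\rm Imb}(a^R)\,U_\theta(t|x)\lesssim(nh_R)^{-1/2}U_\theta(t|x).
\]
So (\ref{crit}) is $\lesssim1$ at $\theta$, and therefore also at $\hat\theta_l$.

The triangle inequality now gives (\ref{box}) for $\hat\theta_l$ and grid boxes with sides in $[h/3,1/\log n]$, with $\epsilon^2+\delta(h)$ in place of $\delta(h)$. In particular $U_{\hat\theta_l}\lesssim U_\theta$ on these boxes at these levels. Replacing a general box by the largest grid box inside it changes the average by $\tilde O(1/n)U_\theta$, so the bound extends to all boxes.

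Take $h=h_*$ and a cube of side $h_*$ containing $x$. By F2, the pointwise errors at the levels $2^kt_*$ are $\lesssim(\epsilon^2+\delta_*)U_\theta(t_*|x)$. Lemma \ref{lext} gives (\ref{ind}).

For $l=K$ we have $\epsilon_K=\delta_*$ and $\epsilon_{K-1}^2=\delta_*^2\leq\delta_0\leq\delta(h)$. This proves (\ref{point}) and (\ref{box}).
\end{proof}

We now restate Lemma \ref{lmain} in terms of polynomials, working on its event. Fix $x^0$ and a level $t\in[t_*,n]$. Define the \emph{atoms} and their \emph{weights} by
\[
z_j(x)=2^{\gamma_j(x_j)},\qquad w_j(x)=c_j(x_j)t^{\gamma_j(x_j)}/U_\theta(t|x^0).
\]
Let $z'_j,w'_j$ be the same quantities for $\hat\theta$, with the same denominator. By F1, F2 and (\ref{point}), within distance $O(1/\log n)$ of $x^0$ all weights are at most $C$. The largest atom of either parameter has weight at least $c$ there. For a polynomial $\Pi(z)=\sum_{k\leq2d-1}\pi_kz^k$, put
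\begin{equation}\label{bracket}
\langle\Pi\rangle(x)=\sum_j\{w_j\Pi(z_j)-w_j'\Pi(z_j')\}=-\frac{\sum_k\pi_kD(2^kt|x)}{U_\theta(t|x^0)} .
\end{equation}

\begin{lemma}\label{lpoly}
Let $R\ni x^0$ be a cube of side $h\in[h_*,1/\log n]$, and let $t=t(h)$. Suppose that $\Pi_x$ has degree at most $2d-1$, with coefficients that are bounded by $C$ and $C$-Lipschitz in $x$. Then $|\av_R\langle\Pi_x\rangle(x)|\lesssim\delta(h)$.
\end{lemma}

\begin{proof}
Let $\pi(x)$ be the $k$th coefficient, and write $D(2^kt|\cdot)/U_\theta(t|x^0)=g=\sum_jg_j$. Let $\xi$ be uniform on $R$. Put $\bar\pi_j(u)=E\{\pi(\xi)\mid\xi_j=u\}$, which is $C$-Lipschitz. Then
\[
E\pi g=E\pi\,Eg+\sum_j\int\bar\pi_j'(u)\,E\big[I(\xi_j>u)\{g_j(\xi_j)-Eg_j\}\big]\,du .
\]
The inner expectation equals both
\begin{gather*}
P(\xi_j>u)\,(\av_{R\cap\{x_j>u\}}g-\av_Rg)\quad\text{and}\\
-P(\xi_j\leq u)\,(\av_{R\cap\{x_j\leq u\}}g-\av_Rg).
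\end{gather*}
One of these two sub-boxes has all sides at least $h/2$, so (\ref{box}) bounds every term.
\end{proof}

The last lemma is used for the lower bounds.

\begin{lemma}\label{llow}
Let $n^{-1/2}\leq h\leq1$, $v_0=\log(nh)/(2\beta+1)$ and $\epsilon=c_0\delta(h)=c_0e^{-\beta v_0}$. Let $\theta_0,\theta_1\in\Theta$ and
\[
\Delta(v|x)=U_{\theta_1}(e^v|x)/U_{\theta_0}(e^v|x)-1 .
\]
Suppose that $\Delta$ vanishes for $x$ outside a set of measure $2h$, and that
\[
|\Delta|+|\partial_v\Delta|\leq C_0\,\epsilon\,(1+|v-v_0|)^p,\qquad0\leq v\leq2\log n .
\]
If $c_0$ is small enough, depending on $C_0$, $p$ and the model constants, there are $P_0,P_1\in\mathcal P_{\rm add}$ with parameters $\theta_0,\theta_1$ and the following properties. Their quantile functions equal $U_{\theta_0}$ and $U_{\theta_1}$ for $t\geq n$, and the total variation distance between $P_0^n$ and $P_1^n$ is at most $1/2$.
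\end{lemma}

\begin{proof}
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put
\[
Q_0(v|x)=U_{\theta_0}(e^v|x),\qquad Q_1(v|x)=Q_0(v|x)\{1+\chi(v-v_0)\Delta(v|x)\}.
\]
For each $v$, $Q_1$ is a convex combination of $U_{\theta_0}$ and $U_{\theta_1}$ with coefficients free of $x$, so it is additive. By F1 and the bound on $\Delta$, it is strictly increasing in $v$. Under $P_i$, let $X$ be uniform and $Y=Q_i(V|X)$, where $V$ is standard exponential and independent of $X$.

For $v\geq v_0+1$, $Q_1=U_{\theta_1}$. For $v\leq v_0+1$ and small $c_0$,
\[
|Q_1/U_{\theta_1}-1|\leq2C_0c_0e^{-\beta v_0}(1+|v-v_0|)^p\leq Le^{-\beta v}.
\]
Thus A2 holds.

Fix $x$ and let $\psi=Q_0^{-1}\circ Q_1$. Then $\psi(v)=v$ for $v\leq v_0$. By F1, $|\psi(v)-v|+|\psi'(v)-1|\leq C\epsilon(1+v-v_0)^p$ on $[v_0,2\log n]$. The squared Hellinger distance between the conditional laws is
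\[
\int_0^\infty\big\{e^{-v/2}-e^{-\psi(v)/2}\psi'(v)^{1/2}\big\}^2dv\leq C\epsilon^2e^{-v_0}+Cn^{-2},
\]
where the last term bounds the mass beyond $2\log n$. The squared Hellinger distance between the product measures is thus at most $Cnh\epsilon^2e^{-v_0}+C/n=Cc_0^2+C/n\leq1/4$. Total variation is bounded by the Hellinger distance.
\end{proof}

\subsubsection*{Appendix B: Proof of theorems}

\begin{proof}[Proof of Theorem \ref{thmax}]
Let $x^*$ minimize $\gamma$. Let $x^{(j)}$ be $x^*$ with its $j$th coordinate replaced by $x_j$. Additivity gives
\[
U(t|x)+(d-1)U(t|x^*)=\sum_jU(t|x^{(j)}).
\]
All terms are positive for large $t$. Take logarithms, divide by $\log t$ and let $t\to\infty$. This gives $\max\{\gamma(x),\gamma(x^*)\}=\max_j\gamma(x^{(j)})$. The left side is $\gamma(x)$, so we may take $\gamma_j(x_j)=\gamma(x^{(j)})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thfail}]
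Suppose that changing $x_j$ alone changes $\gamma$. At the point with the larger value, $\gamma_j$ is then the unique largest exponent. This happens for two different indices. So, for one of them, the Lipschitz function $g=\gamma_j-\max_{k\neq j}\gamma_k$ is positive at some point and negative at another, and we may take both points in the interior of $[0,1]^d$.

On the segment joining them, and on all nearby parallel segments, $g$ lies in $[1/\log n,2/\log n]$ along a length of at least $c/\log n$. Hence this holds on a set of measure at least $c/\log n$.

Take $x$ in this set and put $\phi(v)=\log U_\theta(e^v|x)$. Then $\phi''(v)$ is the variance of the exponents $\gamma_k(x_k)$ under probabilities proportional to $c_k(x_k)e^{v\gamma_k(x_k)}$. For $0\leq v\leq\kappa\log n$, the two largest exponents each have probability at least $c$, so $\phi''\geq c/\log^2n$. The second difference of $\phi$ at $\log n$, $\frac{1+\kappa}{2}\log n$ and $\kappa\log n$ is therefore at least a positive constant. By A2, the same is true of $\log U(e^v|x)$. An affine function of $v$ has second difference zero, so it errs by at least a constant at one of these three points.
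\end{proof}

\begin{proof}[Proof of Theorem \ref{thq}]
Work on the event of Lemma \ref{lmain}. Let $h_1=n^{-r/s}$ and $t_1=t(h_1)$. Then $h_1\geq h_*$, $\delta(h_1)=h_1^s=n^{-r}$, and $n^{r/\beta}/2\leq t_1\leq n^{r/\beta}$.

Let $p=\lceil s\rceil$. A polynomial of degree below $p$ whose averages over $[0,1],\ldots,[p-1,p]$ vanish has $p$ roots and is zero. So there are constants $\alpha_1,\ldots,\alpha_p$ with $\sum_i\alpha_i\int_{i-1}^ig=g(0)$ for all such polynomials $g$.

Fix $x$, and let $R_i$ be the cube with sides $x_j\pm[(i-1)h_1,ih_1]$. For each $j$ the sign is chosen, the same for all $i$, so that the cubes lie in $[0,1]^d$. Apply Taylor's formula to each additive component of $D$. By F2 and (\ref{point}),
\[
D(2^kt_1|x)=\sum_i\alpha_i\av_{R_i}D(2^kt_1|\cdot)+\tilde O(h_1^s)U_\theta(t_1|x).
\]
By (\ref{box}), we obtain
\begin{equation}\label{pointone}
|D(2^kt_1|x)|\lesssim n^{-r}U_\theta(t_1|x),\qquad0\leq k\leq2d-1 .
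\end{equation}
Lemma \ref{lext} gives $|D(t|x)|\lesssim n^{-r}U_\theta(t|x)$ for $t_1\leq t\leq n^\kappa$. On this range, A2 gives $|U/U_\theta-1|\leq Cn^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thg}(i)]
Work on the event of Lemma \ref{lmain}, and fix $x^0$. By (\ref{point}), $U_\theta$ and $U_{\hat\theta}$ are comparable, so (\ref{point}) and (\ref{box}) are symmetric in the two parameters. We may therefore assume that at $x^0$ the largest atom $z^0$ of $\theta$ exceeds the largest atom of $\hat\theta$ by $\varepsilon>0$. We must show that $\varepsilon^{2d-1}\lesssim\delta_0$, and we may assume that
\begin{equation}\label{big}
\varepsilon^{2d-1}\geq\delta_0 .
\end{equation}
Since $r_0<1/2$ and $d\geq2$,
\[
(1+r_0)\{2+r_0(d-2)\}<\frac{3d+6}{4}\leq2d-1 .
\]
As $\delta_*=\delta_0^{1/(1+r_0)}$, it follows from (\ref{big}) that, once $\varepsilon\leq1$ is known,
\begin{equation}\label{gap}
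\delta_*\,\varepsilon^{-2}\leq\delta_*\,\varepsilon^{-2-r_0(d-2)}\leq n^{-c}.
\end{equation}

\emph{Step 1: a separating polynomial.} Put $\zeta=z^0-\varepsilon/2$, and order the atoms of $\theta$ as $z_{(1)}(x)\leq\cdots\leq z_{(d)}(x)$. Define
\[
\Pi_x(z)=\prod_{j=1}^d\{z-z'_j(x)\}\prod_{j=1}^{d-1}\big[z-\min\{z_{(j)}(x),\zeta\}\big].
\]
Its coefficients are bounded and Lipschitz in $x$. Call a cube $R\ni x^0$ of side at most $1/\log n$ \emph{stable} if, on $R$, no atom of either parameter differs by more than $\varepsilon/4$ from its value at $x^0$.

For $x$ in a stable cube, $z'_j(x)\leq\zeta-\varepsilon/4$ and $z_{(d)}(x)\geq\zeta+\varepsilon/4$. The polynomial $\Pi_x$ vanishes at every $z'_j(x)$ and at every $z_j(x)\leq\zeta$, and it is positive above $\zeta$.

For an atom with value $z$ at $x^0$, define its \emph{depth} as $\mu=\max\{1,(z^0-z)/\varepsilon\}$. Let $M$ be the product of the $2d$ depths, and let $\mu_*$ be the largest. At $x^0$, the root belonging to an atom of depth $\mu$ is at a distance between $\varepsilon\mu/2$ and $\varepsilon\mu$ from $z^0$. On a stable cube, its distance from $z_{(d)}(x)$ changes by at most $\varepsilon/2$ and stays at least $\varepsilon/4$. So it lies between $\varepsilon\mu/6$ and $2\varepsilon\mu$. Hence, at any level $t\in[t_*,n]$,
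\begin{equation}\label{sep}
\langle\Pi_x\rangle(x)\geq c\,\Pi_x(z_{(d)}(x))\geq c\,\varepsilon^{2d-1}M\quad\text{on a stable cube.}
\end{equation}
At $x=x^0$ and $t=t_*$, (\ref{sep}) and (\ref{point}) give $\varepsilon^{2d-1}\lesssim\delta_*$. Thus $\varepsilon\leq n^{-c}$, and (\ref{gap}) holds.

\emph{Step 2: a small cube.} Choose a cube $R_0\ni x^0$ of side $c\varepsilon$ on which every atom differs by at most $\varepsilon/8$ from its value at $x^0$. By (\ref{gap}), its side exceeds $h_*$. Lemma \ref{lpoly} and (\ref{sep}) give $\varepsilon^{2d-1}M\lesssim\delta_0\varepsilon^{-r_0}$. By (\ref{big}),
\begin{equation}\label{depth}
\mu_*\leq M\lesssim\varepsilon^{-r_0}.
\end{equation}
In particular, all atoms at $x^0$ lie within $\varepsilon\mu_*\leq n^{-c}$ of $z^0$. Hence \emph{all} weights lie in $[c,C]$ within distance $O(1/\log n)$ of $x^0$.

\emph{Step 3: a larger cube.} Let $R_1\supset R_0$ be a cube of side $h=1/(\mu_*\log^2n)$, which is possible by (\ref{depth}). If $R_1$ is stable, Lemma \ref{lpoly} and (\ref{sep}) give
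\[
\varepsilon^{2d-1}\mu_*\lesssim\delta(h)\lesssim\delta_0\,\mu_*^{r_0},
\]
and the proof is complete.

Otherwise there are an index $j$ and a point $y^*$ in the $j$th side of $R_1$ at which $z_j$ or $z'_j$ has moved by more than $\varepsilon/4$. We claim that
\begin{equation}\label{merge}
|z_j(x)-z'_j(x)|\lesssim\delta_*/\varepsilon\qquad\text{for all }x\in R_0 .
\end{equation}

\emph{Step 4: proof of (\ref{merge}).} Fix $x\in R_0$ and use the level $t_*$. Write $w,z,w',z'$ for the weights and atoms of component $j$ at $x_j$. Write $\bar w,\bar z,\bar w',\bar z'$ for their values at a point $y$ between $x_j$ and $y^*$. Subtract (\ref{bracket}) at two points that differ only in coordinate $j$. The other components cancel, and (\ref{point}) gives
\begin{equation}\label{four}
\{\bar w\Pi(\bar z)-\bar w'\Pi(\bar z')\}-\{w\Pi(z)-w'\Pi(z')\}=\tilde O(\delta_*)
\end{equation}
for every $\Pi$ of degree at most $3$ with bounded coefficients.

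Put $e=z'-z$, $G=\bar w(\bar z-z)$ and $G'=\bar w'(\bar z'-z')$. The choices $\Pi(u)=1$, $u-z$ and $(u-z)(u-z')$ yield
\begin{align}
\bar w-\bar w'&=w-w'+\tilde O(\delta_*),\label{m0}\\
G-G'&=e(\bar w'-w')+\tilde O(\delta_*),\label{m1}\\
e(G+G')+\frac{G'^2}{\bar w'}-\frac{G^2}{\bar w}&=\tilde O(\delta_*).\label{m2}
\end{align}
By F2, $|\bar w-w|+|\bar w'-w'|\leq Ch\log n=C/(\mu_*\log n)$. Also $|e|\leq2\varepsilon\mu_*$. So (\ref{m1}) and (\ref{gap}) give $G-G'=o(\varepsilon)$, uniformly in $y$.

At $y=y^*$, one of $|G|$ and $|G'|$ is at least $c\varepsilon$. Hence $|G|\geq c_1\varepsilon$ there, for a constant $c_1>0$. At $y=x_j$, $G=0$. By continuity there are two values of $y$ with $|G|=c_1\varepsilon$ and $|G|=c_1\varepsilon/2$. At both, $G'=G\{1+o(1)\}$. Now
\[
\frac{G'^2}{\bar w'}-\frac{G^2}{\bar w}=\frac{G^2(\bar w-\bar w')}{\bar w\bar w'}+\frac{(G'-G)(G'+G)}{\bar w'} .
\]
By (\ref{m1}), the last term is $o(1)\,e(G+G')+\tilde O(\delta_*)$. Insert this and (\ref{m0}) into (\ref{m2}), and divide by $G$:
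\[
2e\{1+o(1)\}+G\,\frac{w-w'}{ww'}\{1+o(1)\}=\tilde O(\delta_*/\varepsilon).
\]
The two values of $y$ give two linear equations for $e$ and $\varepsilon(w-w')/(ww')$. Their coefficients are bounded, and their determinant is bounded away from zero. Hence $|e|\lesssim\delta_*/\varepsilon$, which is (\ref{merge}).

\emph{Step 5: one root fewer.} By (\ref{merge}) and (\ref{gap}), $z_j-z'_j=o(\varepsilon)$ on $R_0$. So $z_j(x)<\zeta$ there, and $z_j(x)$ is one of the roots in the second product defining $\Pi_x$. Let $\mu_j$ be the depth of $z'_j$. The depth of $z_j$ is comparable, so $\mu_j^2\leq CM\lesssim\varepsilon^{-r_0}$.

Let $\Pi_x^\circ$ be $\Pi_x$ without the factor $z-z'_j(x)$. For $x\in R_0$,
\[
\langle\Pi^\circ_x\rangle(x)\geq c\,\Pi_x^\circ(z_{(d)})-C|\Pi_x^\circ(z'_j)| .
\]
We compare the two terms factor by factor. For the root $z_j$, the ratio $|z'_j-z_j|/(z_{(d)}-z_j)$ is $\lesssim\delta_*/(\varepsilon^2\mu_j)$. Each of the other $2d-3$ roots $\rho$ satisfies $z_{(d)}-\rho\geq\varepsilon/4$, and so
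\[
|z'_j-\rho|\leq2\varepsilon\mu_j+(z_{(d)}-\rho)\leq9\mu_j(z_{(d)}-\rho).
\]
Therefore, by (\ref{gap}),
\[
\frac{|\Pi_x^\circ(z'_j)|}{\Pi_x^\circ(z_{(d)})}\lesssim\delta_*\varepsilon^{-2}\mu_j^{2d-4}\lesssim\delta_*\varepsilon^{-2-r_0(d-2)}\leq n^{-c}.
\]
It follows that $\langle\Pi_x^\circ\rangle(x)\geq c\varepsilon^{2d-2}$ on $R_0$. Lemma \ref{lpoly} gives $\varepsilon^{2d-2}\lesssim\delta_0\varepsilon^{-r_0}$. Hence $\varepsilon^{2d-1}\leq\varepsilon^{2d-2+r_0}\lesssim\delta_0$. All bounds were uniform in $x^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thg}(ii)]
Put $\delta=n^{-r}$. Fix $x^0$ and a cube $B\ni x^0$ of side $1/\log n$, and use the weights at the level $t_1$. By (\ref{pointone}), relation (\ref{four}) holds with $\tilde O(\delta)$ for every component $j$ and any two points in the $j$th side of $B$.

Suppose that $w_j(x^0)\geq\omega\geq\delta^{1/2}$, so that $w_j\geq c\omega$ on $B$. We claim that, at $x^0$,
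\begin{equation}\label{match}
|z_j-z'_j|+|w_j-w'_j|\lesssim\delta/\omega .
\end{equation}
Drop the subscript $j$, and regard atoms and weights as functions of one coordinate. By Condition B and continuity, the $j$th side of $B$ contains points $y_1,y_2,y_3$ whose values of $z$ are mutually at least $\lambda=c(\log n)^{-m}$ apart. Whenever $|z(u)-z(y)|\geq\lambda/2$, the cubic with roots $z(y)$, $z'(y)$ and $z'(u)$ in (\ref{four}) gives
\begin{equation}\label{prod}
|z(u)-z'(u)|\,|z(u)-z'(y)|\lesssim\delta/\omega .
\end{equation}
If $|z(y_a)-z'(y_a)|>\lambda/4$, then (\ref{prod}) gives $z'(y_b)=z(y_a)+o(\lambda)$ for both $b\neq a$. This can happen for at most one $a$. Otherwise $z'$ at the third point would be within $o(\lambda)$ of two values that are $\lambda$ apart.

Let $u=x^0_j$. At most one $y_a$ has $|z(y_a)-z(u)|<\lambda/2$. So one of the three points, say $y$, satisfies
\[
|z(y)-z'(y)|\leq\lambda/4,\qquad|z(y)-z(u)|\geq\lambda/2 .
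\]
Then $|z(u)-z'(y)|\geq\lambda/4$, and (\ref{prod}) gives $|z(u)-z'(u)|\lesssim\delta/\omega$. Next, let $\Pi$ be the monic quadratic with roots $z(y)$ and $z'(y)$. By (\ref{four}), $|w\Pi(z)-w'\Pi(z')|\lesssim\delta$ at $u$. Since $|\Pi(z(u))|\geq\lambda^2/8$ and $w'\leq C$, we get $|w-w'|\lesssim\delta/\omega$. This proves (\ref{match}).

By (\ref{pointone}), $|\sum_j(w_j-w'_j)|\lesssim\delta$ at $x^0$. Apply (\ref{match}) with $\omega=\delta^{1/2}$. It follows that the components with $w_j<\delta^{1/2}$ have total weight $\tilde O(\delta^{1/2})$ under $\hat\theta$. A component $k$ attaining $\hat\gamma(x^0)$ has $w'_k\geq c$, so it is not among them. Then (\ref{match}) gives $w_k\geq c/2$. A component $j$ attaining $\gamma(x^0)$ has $w_j\geq c$. Applying (\ref{match}) to both with constant $\omega$, we obtain
\[
\hat\gamma(x^0)\leq\gamma_k(x^0_k)+\tilde O(\delta)\leq\gamma(x^0)+\tilde O(\delta),
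\]
and in the same way $\gamma(x^0)\leq\hat\gamma(x^0)+\tilde O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlow}]
If $P_0^n$ and $P_1^n$ are within $1/2$ in total variation, every test between them has an error probability of at least $1/4$. It therefore suffices to apply Lemma \ref{llow} to parameters whose targets are separated at the stated rates.

\emph{Parts (i) and (iii).} Let $\theta_0$ have $c_j\equiv1$, $\gamma_1(u)=1+u/2$, and $\gamma_j(u)=1/3+u/2$ for $j\geq2$. Take $h=(n^{-r_0}\log n)^{1/(s+r_0)}$. In the notation of Lemma \ref{llow},
\[
\epsilon=c_0h^s/\log n=c_0n^{-r}(\log n)^{-r/s}.
\]
Let $\varphi(u)=\varphi_0((u-x_1^0)/h)$, where $\varphi_0$ is smooth, is supported in $[-1,1]$, and satisfies $0\leq\varphi_0\leq\varphi_0(0)=1$. Obtain $\theta_1$ by replacing $(c_1,\gamma_1)$ with $(e^{-\epsilon v_0\varphi},\gamma_1+\epsilon\varphi)$.

Since $\epsilon v_0\leq c_0h^s$, we have $\theta_1\in\Theta$ for small $c_0$. Since $\epsilon/h\to0$, all exponents have derivative at least $1/3$, and Condition B holds. Moreover,
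\[
\Delta(v|x)=\frac{e^{v\gamma_1(x_1)}}{U_{\theta_0}(e^v|x)}\big\{e^{\epsilon\varphi(x_1)(v-v_0)}-1\big\}.
\]
The first factor lies in $[1/d,1]$ and has a bounded derivative in $v$. So Lemma \ref{llow} applies with $p=1$.

At $x^0$ the two indices differ by $\epsilon$, which gives (iii). For $\log n\leq v\leq\kappa\log n$, we have $\Delta(v|x^0)\geq c\epsilon\log n\geq cn^{-r}$, which gives (i).

\emph{Part (ii).} Take $h=1$, $N=2d-1$ and $\varepsilon=\epsilon^{1/N}$. For $0\leq k\leq N$, put $u_k=\cos(k\pi/N)$. Let $b_0=b_N=1/2$, and $b_k=1$ otherwise. Discrete orthogonality of cosines gives $\sum_k(-1)^kb_k\cos(ik\pi/N)=0$ for integers $0\leq i<N$. As the Chebyshev polynomials span the polynomials,
\begin{equation}\label{cheb}
\sum_{k=0}^N(-1)^kb_ku_k^i=0,\qquad0\leq i<N .
\end{equation}
Consider the $2d$ constant components with exponents $1+\varepsilon u_k$ and scales $b_ke^{-\varepsilon u_kv_0}$. Let $\theta_0$ consist of the $d$ components with odd $k$, and $\theta_1$ of the $d$ with even $k$. Since $\varepsilon\log n\to0$, both lie in $\Theta$, and $e^{-v}U_{\theta_0}(e^v|x)$ lies in $[c,C]$ for $0\leq v\leq2\log n$. Furthermore,
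\[
e^{-v}\{U_{\theta_1}(e^v|x)-U_{\theta_0}(e^v|x)\}=\sum_k(-1)^kb_ke^{\varepsilon u_k(v-v_0)} .
\]
By (\ref{cheb}) and Taylor's formula, the right side and its derivative are at most $C\varepsilon^N(1+|v-v_0|)^N$ in absolute value on this range. So Lemma \ref{llow} applies with $p=N$. The two indices differ by
\[
\varepsilon\{1-\cos(\pi/N)\}\geq cn^{-r_0/(2d-1)} .\qedhere
\]
\end{proof}

\end{document}
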